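# A One-Induction Proof of the Generalization Bound for Contextually Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babier, Chan, Diamant, and Mahmood proved that a generative model trained with an approximate barrier produces nearly optimal objective values on unseen instances of a contextually constrained problem. We give a simpler, self-contained proof of this guarantee, with a smaller constant. The standard argument has separate stages for concentration, symmetrization, and contraction. We replace them with one induction over the training contexts, whose step is an elementary comparison of two suprema. The proof needs no ghost sample, no contraction theorem, and no Khintchine inequality. The accompanying barrier and in-sample guarantees follow from one short argument.

## 1. Introduction

In many decision problems, the feasible set depends on a context, such as an investor's profile or a patient's medical images. When decisions are needed quickly, one can train a model that maps each context directly to a decision. Babier et al. (2025) train such a *generator* with a barrier function that only approximates the feasible set. Their analysis gives (i) a $(\delta,\epsilon)$-optimality guarantee for the barrier problem; (ii) an in-sample guarantee for the generator; and (iii) a bound on the probability that the generator is nearly optimal on a new context. These are Theorems 1–3 of their arXiv version, whose numbering we follow and whose proofs we compare against.

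We regard the third result as the main theorem. It builds on the first and requires by far the longest argument. The original proof quotes a generalization lemma of Bertsimas and Kallus (2020), which rests on concentration, symmetrization, and contraction. It then proves a second contraction inequality to handle the projection applied to the generator's output.

In this paper, we prove the theorem directly. The proof has three components:

- A *loss* that measures the distance from the generated objective value to the interval of acceptable values. It absorbs the projection, and the event in the theorem is exactly that the loss is below $\gamma$.
- A *replacement lemma* that compares one centered loss with one Rademacher term of the unprojected generator.
- A *potential* that starts at the Rademacher complexity and ends at the largest generalization gap. The lemma makes it a supermartingale.

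Section 2 defines the problem. Section 3 states the barrier and in-sample guarantees, and Section 4 states the generalization bound. Section 5 concludes. All proofs are in the Electronic Companion, where Section EC.2 proves the main theorem.

### 1.1. Relationship to Prior Work

**Rademacher Bounds.** The usual approach combines the inequality of McDiarmid (1989) with symmetrization against an independent copy of the sample (Koltchinskii and Panchenko 2002, Bartlett and Mendelson 2002). Passing from a failure probability to a Lipschitz loss is also standard, as in the margin bounds of the former paper.

**Contraction Inequalities.** Meir and Zhang (2003) prove scalar contraction one sample at a time, by comparing two functions in the presence of an arbitrary offset. Maurer (2016) extends the method to vector-valued classes using Khintchine's inequality. Bertsimas and Kallus (2020) treat $\ell_\infty$-Lipschitz losses, for which one coordinate suffices. The first half of our replacement lemma uses these ideas.

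The shortest proof of the main theorem that we can assemble from this literature absorbs the projection into the loss and applies vector contraction once. Qi et al. (2021), for example, use Maurer's inequality in contextual optimization. That route is brief to quote, but written out it still has three stages:

| Proof | Martingale argument | Ghost-sample symmetrization | Separate contraction inductions |
|---|---|---|---|
| Babier et al., including the quoted lemma | 1 | 1 | 2 |
| Standard tools, projection absorbed | 1 | 1 | 1 |
| This paper | 1 | 0 | 0 |

**Potentials in Online Learning.** An expected supremum of past losses plus future random signs is the "random playout" potential of Cesa-Bianchi and Shamir (2011) and Rakhlin et al. (2012). Frongillo (2025) interprets such relaxations as supermartingales. We borrow this form of potential, with centered losses as the past and generator outputs as the future. Our contribution is the direct comparison in Lemma 2 and its use to merge the three stages. We have not found this argument in the literature.

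## 2. Problem Definition

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{dist}$ for Euclidean distance. Let $c\in\mathbb R^n$ satisfy $\|c\|=1$. For each context $u\in\mathcal U\subset\mathbb R^p$, let $x^*(u)$ be an optimal solution of

$$\mathbf{OP}(u):\qquad \min_x\{c^\top x \mid x\in\mathcal X(u)\}.$$

The setting is that of Babier et al. (2025).

**Assumption 1 (Compactness).** Each $\mathcal X(u)$ is non-empty and lies in the interior of a fixed compact polyhedron $\mathcal P=\{x\mid a_m^\top x\le b_m,\ m=1,\dots,M\}$. The set $\{(x,u)\mid u\in\mathcal U,\ x\in\mathcal X(u)\}$ is compact.

The training contexts $\hat u_1,\dots,\hat u_N$ are drawn i.i.d. from a distribution $\mathbb P_u$. Generators belong to a non-empty class $\mathcal F$ of measurable maps $\mathcal U\to\mathbb R^n$. At test time, a generator $F$ is replaced by $F^*$, where $F^*(u)$ is the Euclidean projection of $F(u)$ onto $\mathcal P$.

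As in the original analysis, suprema over $\mathcal F$ are taken to be measurable. This is automatic if $\mathcal F$ is countable, or if each $F(u)$ depends continuously on a finite-dimensional parameter. The optimal value $c^\top x^*(u)$ is measurable because its sublevel sets are projections of compact sets.

## 3. Barrier Problems with Approximate Feasible Sets

Given $B:\mathbb R^n\times\mathcal U\to[0,1)$ and $\lambda>0$, consider

$$\mathbf{BP}(u,B,\lambda):\qquad \min_x\{c^\top x-\lambda\log B(x,u)\}.$$

Let $v(u)$ denote its optimal value and $x^\lambda(u)$ any optimal solution.

**Definition 1.** A *$\delta$-barrier* is a continuous $B$ such that $B(\cdot,u)$ is positive on $\mathcal X(u)$ and vanishes wherever $\operatorname{dist}(x,\mathcal X(u))\ge\delta$. A point $x$ is *$(\delta,\epsilon)$-optimal* for $\mathbf{OP}(u)$ if

$$c^\top x-\epsilon<c^\top x^*(u)<c^\top x+\delta.$$

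We state the first guarantee without requiring $B$ to be positive on all of $\mathcal X(u)$, so that it also covers learned barriers.

**Theorem 1.** *Fix $u$. Suppose that $B(\cdot,u)$ is continuous, is not identically zero, and vanishes wherever $\operatorname{dist}(x,\mathcal X(u))>\delta$. Then $x^\lambda(u)$ exists and is $(\delta,\epsilon)$-optimal for every $\epsilon\ge v(u)-c^\top x^*(u)$. In particular, for a $\delta$-barrier one may take $\epsilon=C\lambda$ with $C=-\log B(x^*(u),u)>0$.*

For a $\delta$-barrier, $C$ can also be chosen independently of $u$, since $B$ has a positive minimum on the compact set in Assumption 1.

A learned barrier has the form $B=B^*B^{\mathcal P}$. Here $B^*$ is a continuous classifier with values in $[0,1]$, and

$$B^{\mathcal P}(x)=\prod_{m=1}^M\frac{\max\{b_m-a_m^\top x,\,0\}}{C^{\mathcal P}},$$

with $C^{\mathcal P}$ large enough that $B^{\mathcal P}<1$.

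**Theorem 2.** *Let $B=B^*B^{\mathcal P}$, and let $u$ be a context for which $B(\cdot,u)$ is not identically zero. The numbers $\delta=\max_{x\in\mathcal P}\operatorname{dist}(x,\mathcal X(u))$ and $\epsilon=v(u)-\min_{x\in\mathcal P}c^\top x$ are positive, and every generator $F$ satisfies*

$$|c^\top F(u)-c^\top x^*(u)|<|c^\top F(u)-c^\top x^\lambda(u)|+\max(\delta,\epsilon).$$

*Moreover, $\delta$ is at most the Hausdorff distance between $\mathcal P$ and any non-empty set of feasible training decisions for $u$.*

This gives Theorem 2 and Corollary 1 of Babier et al. without constructing an auxiliary barrier.

## 4. Out-of-Sample $(\delta,\epsilon)$-Optimality

We now turn to a new context $u\sim\mathbb P_u$. Let $\sigma,\sigma_1,\dots,\sigma_N$ be uniform on $\{-1,1\}^n$, independent of one another and of the contexts.

**Definition 2 (Bertsimas and Kallus 2020).** The multivariate Rademacher complexity of $\mathcal F$ is

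$$\mathfrak R_N(\mathcal F)=\mathbb E_{\hat u_1,\dots,\hat u_N}\,\mathbb E_{\sigma_1,\dots,\sigma_N}\ \frac2N\sup_{F\in\mathcal F}\sum_{i=1}^N\sigma_i^\top F(\hat u_i).$$

Fix a $\delta$-barrier and $\lambda>0$. Let $\epsilon>0$ be such that every $x^\lambda(u)$ is $(\delta,\epsilon)$-optimal, as supplied by Theorem 1. The tolerances $\delta$ and $\epsilon$ may be constants or measurable functions of $u$.

**Theorem 3.** *Let $K=\max_{x\in\mathcal P}c^\top x-\min_{x\in\mathcal P}c^\top x$ and $\beta\in(0,1)$. With probability at least $1-\beta$ over the training contexts, the following holds for all $F\in\mathcal F$ and all $\gamma>0$:*

$$
\begin{aligned}
&\mathbb P_u\Big\{c^\top F^*(u)-\epsilon-\gamma<c^\top x^*(u)<c^\top F^*(u)+\delta+\gamma\Big\}\\
&\quad\ge 1-\frac1\gamma\left(\frac1N\sum_{i=1}^N\big|c^\top F^*(\hat u_i)-c^\top x^\lambda(\hat u_i)\big|+K\sqrt{\frac{\log(1/\beta)}{2N}}+\sqrt n\,\mathfrak R_N(\mathcal F)\right).
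\end{aligned}
$$

The bound is uniform over $\mathcal F$, so it applies to the trained generator. The original theorem has the same first two terms and the third term $\sqrt{2n}\,L_\infty\mathfrak R_N(\mathcal F)$. There, $L_\infty$ is an $\ell_\infty$-Lipschitz constant of $x\mapsto c^\top x$, so $L_\infty\ge\|c\|_1\ge1$. Theorem 3 therefore implies the original statement, with the constants used in its proof or any larger ones.

## 5. Discussion and Conclusion

The out-of-sample guarantee follows from one supermartingale. The centered loss is compared directly with the generator's output, so the Rademacher complexities of the loss class and of the projected class never appear. Two further consequences can be read from the proof.

**Barriers trained on the same contexts.** Our loss depends on $\delta$ and $\epsilon$, but not on $B$ or $\lambda$. Once the tolerances are fixed, the bound holds simultaneously for all barriers and all $\lambda$ whose solutions are $(\delta,\epsilon)$-optimal at the training contexts. The barrier may therefore be learned from the same sample.

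**Dependence on the dimension.** The factor $\sqrt n$ is the price of using a single random sign in Lemma 2. Remark 1 replaces it with $\sqrt2$ by quoting the sharp Khintchine inequality. This recovers the constant that Maurer's inequality gives.

---

# Electronic Companion

## EC.1. Proofs of the barrier guarantees

The two comparisons in the first proof are essentially those of Babier et al. We suppress $u$ from the notation.

**Proof of Theorem 1.** The function $h(x)=B(x)e^{-c^\top x/\lambda}$ is continuous, has bounded support, and is positive somewhere. It therefore attains a positive maximum. The barrier objective is $-\lambda\log h$, so $x^\lambda$ exists. Since $B<1$,

$$c^\top x^\lambda<v\le c^\top x^*+\epsilon.$$

By continuity, $B$ is positive at $y=x^\lambda-sc$ for some $s>0$. Then $y$ is within $\delta$ of a feasible point, and $\|c\|=1$ gives

$$c^\top x^*\le c^\top y+\delta<c^\top x^\lambda+\delta.$$

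For a $\delta$-barrier, evaluating the objective at $x^*$ gives $v-c^\top x^*\le-\lambda\log B(x^*)$. $\square$

**Proof of Theorem 2.** We have $\delta>0$ because $\mathcal X$ is a compact subset of the interior of $\mathcal P$. Since $B$ vanishes outside $\mathcal P$, Theorem 1 applies with this $\delta$. Next, $\epsilon>0$ because $v>c^\top x^\lambda$ and $x^\lambda\in\mathcal P$. Also $\epsilon\ge v-c^\top x^*$, because $x^*\in\mathcal P$. Hence $|c^\top x^\lambda-c^\top x^*|<\max(\delta,\epsilon)$, and the triangle inequality gives the bound. Finally, replacing $\mathcal X$ with a subset can only increase $\operatorname{dist}(x,\mathcal X)$. $\square$

## EC.2. Proof of the generalization bound (Theorem 3)

Define the loss of a generator, and its mean, by

$$\ell_F(u)=\operatorname{dist}\Big(c^\top F^*(u),\ \big[c^\top x^*(u)-\delta,\ c^\top x^*(u)+\epsilon\big]\Big),\qquad \mu_F=\mathbb E_u\,\ell_F(u).$$

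The event in Theorem 3 is exactly $\{\ell_F(u)<\gamma\}$.

**Lemma 1.** *For all $F,G\in\mathcal F$ and $u\in\mathcal U$:*

1. $0\le\ell_F(u)\le K$;
2. $\ell_F(u)\le|c^\top F^*(u)-c^\top x^\lambda(u)|$;
3. $\ell_F(u)-\ell_G(u)\le\|F(u)-G(u)\|$.

**Proof.** The interval contains $c^\top x^*(u)$, and both $x^*(u)$ and $F^*(u)$ lie in $\mathcal P$. This gives Statement 1. The interval also contains $c^\top x^\lambda(u)$, which gives Statement 2. For Statement 3, projection onto a closed convex set, the map $x\mapsto c^\top x$, and distance to an interval are each 1-Lipschitz. $\square$

The next lemma does the work of both symmetrization and contraction. The quantities in it may equal $+\infty$. Fixing one generator shows that each function integrated over $u$ is bounded below.

**Lemma 2 (Replacement).** *For any $\Xi:\mathcal F\to\mathbb R$,*

$$\mathbb E_u\sup_{F}\big\{\Xi(F)+\mu_F-\ell_F(u)\big\}\ \le\ \mathbb E_u\,\mathbb E_\sigma\sup_{F}\big\{\Xi(F)+2\sqrt n\,\sigma^\top F(u)\big\}.$$

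**Proof.** Let

$$a(u)=\sup_F\big\{\tfrac12\Xi(F)+\ell_F(u)\big\},\qquad b(u)=\sup_G\big\{\tfrac12\Xi(G)-\ell_G(u)\big\}.$$

We show that $\mathbb E_u[a(u)+b(u)]$ lies between the two sides.

*The right side.* Fix $u,F,G$, and put $w=F(u)-G(u)$. Choose a coordinate $j$ and a sign $s$ with $sw_j=\|w\|_\infty$. Bound the supremum from below by its value at $F$ when the $j$-th coordinate of $\sigma$ equals $s$, and by its value at $G$ otherwise. Each case has probability $1/2$, and the other coordinates of $\sigma$ average to zero. Thus

$$
\begin{aligned}
\mathbb E_\sigma\sup_{H\in\mathcal F}\big\{\Xi(H)+2\sqrt n\,\sigma^\top H(u)\big\}
&\ge\tfrac12\Xi(F)+\tfrac12\Xi(G)+\sqrt n\,\|w\|_\infty\\
&\ge\big[\tfrac12\Xi(F)+\ell_F(u)\big]+\big[\tfrac12\Xi(G)-\ell_G(u)\big].
\end{aligned}
$$

The second inequality uses $\sqrt n\|w\|_\infty\ge\|w\|$ and Lemma 1. The supremum of the last line over $F$ and $G$ is $a(u)+b(u)$. Now average over $u$.

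*The left side.* For every $F$ and $u$,

$$\Xi(F)+\mu_F-\ell_F(u)=\big[\tfrac12\Xi(F)+\mu_F\big]+\big[\tfrac12\Xi(F)-\ell_F(u)\big]\le\mathbb E[a]+b(u).$$

Take the supremum over $F$ and average over $u$. $\square$

We also use the lemma of Hoeffding (1963): if $Y$ takes values in an interval of length $K$, then

$$\mathbb E\,e^{tY}\le\exp\big(t\,\mathbb EY+t^2K^2/8\big).\tag{EC.1}$$

Indeed, $\log\mathbb Ee^{tY}$ has value $0$ and derivative $\mathbb EY$ at $t=0$. Its second derivative is the variance of a distribution on that interval, and so is at most $K^2/4$.

**Proof of Theorem 3.** Assume $\mathfrak R_N(\mathcal F)<\infty$, since otherwise there is nothing to prove. For $k=0,\dots,N$, let

$$S_k=\sup_{F\in\mathcal F}\Big\{\sum_{i\le k}\big(\mu_F-\ell_F(\hat u_i)\big)+2\sqrt n\sum_{i>k}\sigma_i^\top F(\hat u_i)\Big\}.$$

Let $W_k=W_k(\hat u_1,\dots,\hat u_k)$ be the average of $S_k$, first over the signs and then over $\hat u_{k+1},\dots,\hat u_N$. Fixing one $F$ shows that the average over the signs is at least $-NK$. The integrals over contexts are therefore well defined and may be taken in any order. At the two ends,

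$$W_0=N\sqrt n\,\mathfrak R_N(\mathcal F),\qquad W_N=\sup_{F\in\mathcal F}\sum_{i=1}^N\big(\mu_F-\ell_F(\hat u_i)\big).$$

Fix $k\ge1$ and $\hat u_1,\dots,\hat u_{k-1}$. As a function of $\hat u_k$, the potential $W_k$ has two properties.

1. *Its mean is at most $W_{k-1}$.* Fix $(\hat u_i,\sigma_i)$ for $i>k$, and let $\Xi(F)$ be the sum of the terms with $i\ne k$. These terms are the same in $S_k$ and $S_{k-1}$. Lemma 2 gives $\mathbb E_{\hat u_k}S_k\le\mathbb E_{\hat u_k}\mathbb E_{\sigma_k}S_{k-1}$. Now average over the variables with $i>k$.

2. *It varies by at most $K$.* The context $\hat u_k$ enters $S_k$ only through $\ell_F(\hat u_k)\in[0,K]$.

By induction, these properties show that every $W_k$ is finite. Together with (EC.1), they give

$$\mathbb E_{\hat u_k}e^{tW_k}\le e^{tW_{k-1}+t^2K^2/8}\qquad(t>0).$$

Iterating yields $\mathbb Ee^{t(W_N-W_0)}\le e^{Nt^2K^2/8}$. For $r>0$, Markov's inequality with $t=4r/(NK^2)$ then gives

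$$\mathbb P\{W_N>W_0+r\}\le e^{-2r^2/(NK^2)}.$$

Set $r=K\sqrt{N\log(1/\beta)/2}$. With probability at least $1-\beta$, we have $W_N\le W_0+r$, that is,

$$\mu_F\le\frac1N\sum_{i=1}^N\ell_F(\hat u_i)+K\sqrt{\frac{\log(1/\beta)}{2N}}+\sqrt n\,\mathfrak R_N(\mathcal F)\qquad\text{for all }F\in\mathcal F.$$

Finally, Markov's inequality gives $\mathbb P_u\{\ell_F(u)<\gamma\}\ge1-\mu_F/\gamma$ for every $\gamma>0$. Substituting the bound on $\mu_F$ and applying Statement 2 of Lemma 1 proves the theorem. $\square$

**Remark 1.** Szarek (1976) proves that $\|w\|\le\sqrt2\,\mathbb E_\sigma|\sigma^\top w|$ for all $w\in\mathbb R^n$. With this result, $\sqrt n$ can be replaced by $\sqrt2$ in Lemma 2, and hence in Theorem 3. Select $F$ when $\sigma^\top w>0$ and $G$ when $\sigma^\top w<0$, breaking ties by the first coordinate of $\sigma$. Negating $\sigma$ switches the selection, so each generator is selected with probability $1/2$. The resulting lower bound is

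$$\tfrac12\Xi(F)+\tfrac12\Xi(G)+\sqrt2\,\mathbb E_\sigma|\sigma^\top w|\ \ge\ \tfrac12\Xi(F)+\tfrac12\Xi(G)+\|w\|,$$

and the rest of the proof is unchanged.
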